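\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{A quantile approach to the minimum Wasserstein distance theorems for discrete p-values: counterexamples and short corrected proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contador and Wu support their calibration of Fisher's test for discrete p-values with a theorem: the gamma distribution nearest in $W_2$ to a non-negative discrete variable is the one with the same mean and variance. This theorem cannot be proved as stated. A rescaling shows that it fails for every non-constant variable. We prove instead that moment matching is optimal up to an explicit factor. The factor is at most $11/2$ for Lancaster's mean-value statistic, and it tends to one for asymptotically normal sums. We also correct the accompanying formula for the $W_p$-optimal adjustment, which is valid at $p=2$ and fails for every other $p>1$. The test itself remains asymptotically exact, and we give a short proof of this under the original hypotheses.
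\end{abstract}

\section{Introduction}

\subsection{Two approximation problems in combining discrete p-values}

Fisher's statistic $-2\sum_{j=1}^n\log P_j$ has the $\chi^2_{2n}$ null distribution when the p-values are independent and uniform. Count data produce p-values of a different kind. These take values $F_1<F_2<\cdots$, with $\P(P=F_i)=F_i-F_{i-1}$ and $F_0=0$. On the event $P=F_i$, Lancaster \cite{L} replaces $-2\log P$ by its mean-value or median-value version,
\begin{equation}\label{eq:lanc}
\ddot Z=\frac{1}{F_i-F_{i-1}}\int_{F_{i-1}}^{F_i}(-2\log u)\,du,
\qquad
\tilde Z=-2\log\frac{F_{i-1}+F_i}{2}.
\end{equation}
The combined statistics are $S_n=\sum_{j\le n}\ddot Z_j$ and $\tilde S_n=\sum_{j\le n}\tilde Z_j$.

Contador and Wu \cite{CW} study these statistics through two minimizations of the Wasserstein distance. The first moves the atoms of a discrete variable toward a continuous target. The second selects a null distribution from the family $\F$ of all $\mathrm{Gamma}(\alpha,\beta)$ distributions, with shape $\alpha>0$ and scale $\beta>0$. For a non-negative discrete $X$ with mean $\mu$ and variance $\sigma^2\in(0,\infty)$, put
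\begin{equation}\label{eq:mm}
\tilde Y\sim\mathrm{Gamma}(\mu^2/\sigma^2,\ \sigma^2/\mu),
\qquad
W_2(X,\F)=\inf_{Y\in\F}W_2(X,Y).
\end{equation}
Their Theorem 4.1 (we use the arXiv numbering), which we take as their main theorem, asserts that
\begin{equation}\label{eq:claim}
W_2(X,\tilde Y)=W_2(X,\F).
\end{equation}
Their argument smooths $X$, applies an Euler--Lagrange equation, and passes to a limit. The assertion is repeated in the sequel \cite{CW2}.

Both minimizations have close relatives. Xu and Berger \cite{XB} solve the first for finitely many atoms with prescribed weights. For the second, del Barrio et al.\ \cite{dB} compute the distance to the normal family, and Amari and Matsuda \cite{AM} treat location--scale families. Wang and Wei \cite{WW} show by projecting onto a ray that moment matching does not give the nearest Gaussian. For the gamma family, the closest positive result we know is \cite[Lemma 4]{CW2}, which gives $W_2(\ddot Z,\tilde Y)\le C\,W_2(\ddot Z,\chi_2^2)$ for some constant $C$.

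\subsection{Contributions of this note}

First, we show that \eqref{eq:claim} is false for every $X$ to which it applies (Theorem \ref{thm:never}). There is therefore no proof of it at full strength. The disproof is the projection argument that \cite{WW} use for Gaussians, applied here without centering.

Second, we prove a replacement under the same hypotheses (Theorem \ref{thm:near}). Its conclusion is necessarily weaker: \eqref{eq:claim} holds up to an explicit factor. The proof needs neither smoothing nor variational calculus. It combines the triangle inequality with one estimate for gamma quantiles (Lemma \ref{lem:lip}). We know of no earlier statement of this theorem or lemma.

Third, we settle the other principal claims of \cite{CW}. Their adjustment formula, Theorem 3.2, holds at $p=2$ and is false for every other $p>1$. Theorem \ref{thm:adj} gives the correct values by the method of \cite{XB}, for which we claim no novelty. Their Propositions 1 and 2 on type I error control are true. Proposition \ref{prop:sum} proves both at full strength in one argument, without the Stirling estimates of \cite{CW}.

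All proofs are in Appendix \ref{app:proofs}. None relies on a result of \cite{CW} or \cite{CW2}.

\section{Comparing distributions through their quantile functions}

Write $Q_X(u)=\inf\{x:\P(X\le x)\ge u\}$. Norms, and integrals without limits, are taken over $(0,1)$, and $\|\cdot\|$ is the $L^2$ norm. We use two standard facts about the Wasserstein distance. For variables with finite $p$th moments,
\begin{equation}\label{eq:W}
W_p(X,Y)=\|Q_X-Q_Y\|_p
\end{equation}
\cite[Section 2.2]{V}. Also, convergence in distribution together with convergence of finite second moments implies convergence in $W_2$ \cite[Theorem 7.12]{V}.

Let $X$ and $Y$ have means $\mu,m$ and standard deviations $\sigma,\tau>0$. Write $Q_X=\mu+\sigma\xi$ and $Q_Y=m+\tau\eta$, so that $\xi$ and $\eta$ have integral zero and norm one. Put $\rho=\int\xi\eta\le1$. Since both functions are non-decreasing,
$2\rho=\iint(\xi(u)-\xi(v))(\eta(u)-\eta(v))\,du\,dv\ge0$.
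With $d=W_2(X,Y)$, expanding \eqref{eq:W} gives
\begin{equation}\label{eq:expand}
\begin{split}
d^2&=(\mu-m)^2+(\sigma-\tau)^2+2\sigma\tau(1-\rho)\\
&=(\mu-m)^2+(\tau-\rho\sigma)^2+\sigma^2(1-\rho^2).
\end{split}
\end{equation}
This yields the familiar bounds (cf.\ \cite{G,dB})
\begin{equation}\label{eq:lower}
|\mu-m|\le d,\qquad |\sigma-\tau|\le d,\qquad \sigma^2(1-\rho^2)\le d^2 .
\end{equation}

If $Y$ is gamma distributed, then $\eta$ depends only on the coefficient of variation $t=\tau/m$, because the shape is $t^{-2}$. We denote this standardized quantile function by $q_t$.

\begin{lemma}\label{lem:lip}
For all $s,t>0$, we have $\|q_s-q_t\|\le|s-t|$.
\end{lemma}

\section{The nearest adjustment of a discrete statistic}

Let $X$ be discrete with atoms $x_i$, and put $I_i=(\P(X<x_i),\P(X\le x_i))$. An \emph{adjustment} of $X$ is a variable $h(X)$, where $h$ is non-decreasing on the atoms. This preservation of order and the moment condition below are both implicit in \cite{CW}.

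\begin{theorem}\label{thm:adj}
Let $p>1$, and let $Y$ have a continuous distribution function and $\E|Y|^p<\infty$. Exactly one adjustment $Z$ of $X$ minimizes $W_p(Z,Y)$. Its value $z_i$ on $\{X=x_i\}$ is the unique solution of
\begin{equation}\label{eq:root}
\int_{I_i}|z-Q_Y|^{p-1}\operatorname{sgn}(z-Q_Y)=0,
\end{equation}
and $z_i$ increases strictly with $x_i$. When $p=2$,
\[
z_i=\frac1{|I_i|}\int_{I_i}Q_Y,\qquad \E Z=\E Y,\qquad
W_2^2(Z,Y)=\Var Y-\Var Z>0 .
\]
\end{theorem}

Let $A_i$ be the interval between the quantiles of $Y$ at the endpoints of $I_i$. Theorem 3.2 of \cite{CW} states that $z_i=(\E[Y^{p-1}\mid Y\in A_i])^{1/(p-1)}$. At $p=2$ this agrees with Theorem \ref{thm:adj}. For $p\ne2$, take $Y$ uniform on $(0,1)$. By symmetry, the solution of \eqref{eq:root} is the midpoint $\E[Y\mid Y\in A_i]$. By the strict form of Jensen's inequality, the stated power mean differs from it.

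The two applications in \cite{CW} use $p=2$ and are correct. Taking $X=P$ and $Y$ uniform gives the mid-p value $(F_{i-1}+F_i)/2$. Taking $X=-2\log P$ and $Y\sim\chi_2^2$ gives $I_i=(1-F_i,1-F_{i-1})$ and $Q_Y(u)=-2\log(1-u)$, so that $Z=\ddot Z$. In particular, $\E\ddot Z=2$ and $\Var\ddot Z<4$.

\section{The moment-matched testing procedure}

\subsection{Choice of the gamma null distribution}

The gamma family is closed under multiplication by positive constants. This property rules out \eqref{eq:claim}.

\begin{theorem}\label{thm:never}
Let $X\ge0$ be discrete with $0<\Var X<\infty$, and let $\tilde Y$ be as in \eqref{eq:mm}. Put $D=W_2(X,\tilde Y)$, $M=\E X^2$ and $c=1-D^2/(2M)$. Then $0<c<1$, the variable $c\tilde Y$ is gamma distributed, and
\[
W_2^2(X,c\tilde Y)=D^2-\frac{D^4}{4M}<W_2^2(X,\tilde Y).
\]
\end{theorem}

The next theorem limits how much moment matching can lose.

\begin{theorem}\label{thm:near}
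Let $X\ge0$ have mean $\mu$ and variance $\sigma^2\in(0,\infty)$, and let $\tilde Y$ be as in \eqref{eq:mm}. Put $s=\sigma/\mu$ and $\delta=W_2(X,\F)$. Then $\delta\le\sigma$ and
\begin{equation}\label{eq:near}
\delta\ \le\ W_2(X,\tilde Y)\ \le\ \Bigl(1+2s+2s^2+\frac{\delta^2}{2\sigma^2}\Bigr)\,\delta .
\end{equation}
\end{theorem}

For a non-constant mean-value statistic $X=\ddot Z$ we have $s<1$, and hence
\[
W_2(\ddot Z,\tilde Y)\le\tfrac{11}{2}\,W_2(\ddot Z,\F)\le\tfrac{11}{2}\,W_2(\ddot Z,\chi^2_2).
\]
This strengthens the Fisher case of \cite[Lemma 4]{CW2}, since the comparison is now with every gamma distribution. For general $X$, the factor in \eqref{eq:near} cannot be replaced by an absolute constant; see Appendix \ref{app:limit}.

\subsection{Combining independent p-values}

Summation makes both $s$ and $\delta/\sigma$ small, so that \eqref{eq:claim} becomes true in the limit.

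\begin{proposition}\label{prop:sum}
Let $T_n\ge0$ be discrete with means $\mu_n$ and variances $\sigma_n^2\in(0,\infty)$. Suppose that $(T_n-\mu_n)/\sigma_n$ converges in distribution to $N(0,1)$. Let $\tilde Y_n$ be gamma distributed with mean $\mu_n$, variance $\sigma_n^2$ and distribution function $G_n$. Then:
\begin{enumerate}
\item[(a)] $\P(T_n<G_n^{-1}(a))\to a$ for every $a\in(0,1)$, and $G_n(T_n)$ converges in distribution to $\mathrm{Uniform}(0,1)$;
\item[(b)] $W_2(T_n,\tilde Y_n)/W_2(T_n,\F)\to1$.
\end{enumerate}
\end{proposition}

For a sum $T_n=\sum_{j\le n}X_j$ of independent variables, the central limit theorem \cite[Theorems 27.1 and 27.3]{B} supplies the normal limit in two cases. The first is that the $X_j$ are identically distributed with finite positive variance. The second is Lyapunov's condition,
\[
\sigma_n^{-2-\varepsilon}\sum_{j\le n}\E|X_j-\E X_j|^{2+\varepsilon}\to0
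\quad\text{for some }\varepsilon>0.
\]
In the first case, part (a) is Proposition 1 of \cite{CW}. In the second, applied to $S_n$ and $\tilde S_n$, it is their Proposition 2.

\section{A numerical example}

Let $X$ equal $0$ or $2$, each with probability $1/2$. Then $\mu=\sigma=1$ and $\tilde Y\sim\mathrm{Gamma}(1,1)$. For $Y\sim\mathrm{Gamma}(1,\beta)$, whose quantile function is $-\beta\log(1-u)$, formula \eqref{eq:W} gives
\[
W_2^2(X,Y)=2-2(1+\log2)\beta+2\beta^2 .
\]
The moment-matched scale $\beta=1$ gives $2-2\log2\approx0.6137$. The scale $\beta=(1+\log2)/2$ gives the smaller value $2-(1+\log2)^2/2\approx0.5666$. This refutes \eqref{eq:claim} independently of our other results.

\section{Discussion}

Each of the two errors in \cite{CW} can be located. In the proof of their Theorem 3.2, the first-order condition is \eqref{eq:root}, which is correct, but the power mean does not in general solve it. In the proof of their Theorem 4.1, the Euler--Lagrange equation expresses stationarity under arbitrary perturbations of the distribution function. A minimizer within a two-parameter family need not satisfy it.

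Neither error affects the asymptotic level of their test. That level follows from matching moments, as in Proposition \ref{prop:sum}(a), and does not depend on exact Wasserstein optimality. We therefore do not recommend $c\tilde Y$ for testing, since its mean is wrong. We have not tried to optimize the constants in \eqref{eq:near}.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:lip}}

\begin{proof}
Assume $s<t$. Write $q=q_s$, $r=q_t$, $\rho=\int qr$, and
\[
H(u)=\int_u^1q,\qquad K(u)=\int_u^1r .
\]
Let $f$ and $y(u)$ be the density and quantile function of $\mathrm{Gamma}(k,1)$ with $k=s^{-2}$. Then $q=s(y-k)$ and $q'=s/f(y)$. Since $(vf(v))'=(k-v)f(v)$, we have $H=syf(y)>0$. Thus $Hq'=s^2y$, and the same calculation applies to $K$:
\begin{equation}\label{eq:stein}
Hq'=1+sq>0,\qquad Kr'=1+tr>0 .
\end{equation}
This is the classical Stein identity for the gamma distribution (cf.\ \cite{DZ}), written in terms of quantiles.

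Put $w=\log(K/H)$. We first check the behavior at the endpoints, with $e_0(u)=u(1-u)$. Gamma variables are bounded below and have exponential tails, so $q,r=O(|\log e_0|)$. The functions $H,K$ are positive and concave, so they are at least a positive multiple of $e_0$. By Cauchy--Schwarz they are at most $\sqrt{e_0}$. Hence $w=O(|\log e_0|)$ and $e^{\pm w}=O(e_0^{-1/2})$. All integrals below therefore converge absolutely, and $Hr$, $Kq$ and $Kw$ vanish at both endpoints.

Integrating $(Kw)'=-rw-r+qe^w$ gives $\int qe^w=\int rw$. Now integrate $\rho$ by parts in both ways, using \eqref{eq:stein} and $e^{-w}\ge1-w$:
\begin{align*}
\rho&=\int Kq'=\int(1+sq)e^{w}=\int(e^w+srw),\\
\rho&=\int Hr'=\int(1+tr)e^{-w}\ge1-\int(1+tr)w .
\end{align*}
Adding these gives $2\rho\ge1+\int(e^w-bw)$, where $b=1+(t-s)r$. Here $b>0$ because $r>-1/t$. Minimizing over $w$ and using $\log b\le b-1$, we obtain pointwise
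\[
e^w-bw\ \ge\ b-b\log b\ \ge\ 1-(b-1)^2=1-(t-s)^2r^2 .
\]
Since $\int r^2=1$, it follows that $\|q-r\|^2=2-2\rho\le(t-s)^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adj}}

\begin{proof}
The intervals $I_i$ are disjoint with total length one, and $Q_{h(X)}=h(x_i)$ on $I_i$. Therefore
\[
W_p^p(h(X),Y)=\sum_i\phi_i(h(x_i)),\qquad \phi_i(z)=\int_{I_i}|z-Q_Y|^p ,
\]
where both sides are infinite if $\E|h(X)|^p=\infty$. Each $\phi_i$ is differentiable, strictly convex, and tends to infinity with $|z|$. It has a unique minimizer $z_i$, characterized by \eqref{eq:root}, and $\sum_i\phi_i(z_i)\le\sum_i\phi_i(0)<\infty$.

As $Y$ has no atoms, $Q_Y$ is strictly increasing. Equation \eqref{eq:root} then forces $z_i-Q_Y$ to take both signs on $I_i$, so $z_i<z_j$ whenever $x_i<x_j$. Thus the termwise minimizers define an adjustment, and it is the unique optimal one.

For $p=2$, equation \eqref{eq:root} says that $Q_Y-Q_Z$ has integral zero on each $I_i$. It is therefore orthogonal to $1$ and to $Q_Z$. This gives $\E Z=\E Y$ and $W_2^2(Z,Y)=\Var Y-\Var Z$. The distance is positive because $Z$ has an atom.
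\end{proof}

\subsection{Proof of Theorem \ref{thm:never}}

\begin{proof}
Put $f=Q_X$ and $g=Q_{\tilde Y}$. The moments match, so $\|f\|^2=\|g\|^2=M$ and $\int fg=M-D^2/2=cM$. We have $c>0$ because $g>0$, $f\ge0$ and $\int f>0$. We have $D>0$, and so $c<1$, because $X$ has an atom and $\tilde Y$ has none. Finally, $c\tilde Y$ is gamma distributed with quantile function $cg$, and
\[
\|f-cg\|^2=M(1-c^2)=D^2-\frac{D^4}{4M}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:near}}

\begin{proof}
Taking $m=\mu$ and $\tau\to0$ in \eqref{eq:expand} shows that $\delta\le\sigma$. The left inequality in \eqref{eq:near} holds by definition.

Let $Y$ be any gamma variable, with mean $m$ and standard deviation $\tau$. Put $t=\tau/m$, $d=W_2(X,Y)$, $Q_X=\mu+\sigma\xi$ and $\rho=\int\xi q_t\in[0,1]$. Since $Q_{\tilde Y}=\mu+\sigma q_s$, it suffices to prove
\begin{equation}\label{eq:goal}
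\sigma\|\xi-q_s\|\le\Bigl(1+2s+2s^2+\frac{d^2}{2\sigma^2}\Bigr)d
\end{equation}
and then let $d\to\delta$.

If $d>\mu/2$, the left side of \eqref{eq:goal} is at most $2\sigma<4sd\le(1+2s+2s^2)d$.

If $d\le\mu/2$, then $m\ge\mu/2$ by \eqref{eq:lower}. Lemma \ref{lem:lip} and \eqref{eq:lower} give
\[
\sigma\|q_t-q_s\|\le\sigma|s-t|
=\frac{\sigma}{m}\,\bigl|s(m-\mu)+(\sigma-\tau)\bigr|\le2s(1+s)d .
\]
Also $0\le1-\rho\le1-\rho^2\le d^2/\sigma^2$, so
\[
\sigma^2\|\xi-q_t\|^2=\sigma^2(1-\rho^2)+\sigma^2(1-\rho)^2
\le d^2+\frac{d^4}{\sigma^2}\le d^2\Bigl(1+\frac{d^2}{2\sigma^2}\Bigr)^2 .
\]
The triangle inequality now yields \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sum}}

\begin{proof}
Put $s_n=\sigma_n/\mu_n$, $U_n=(T_n-\mu_n)/\sigma_n$ and $V_n=(\tilde Y_n-\mu_n)/\sigma_n$. Let $\Phi$ be the standard normal distribution function. We have $U_n\ge-1/s_n$, whereas $\P(U_n\le-L)\to\Phi(-L)>0$ for every $L$. Hence $s_n\to0$. The characteristic function of $V_n$ then satisfies
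\[
e^{-i\theta/s_n}(1-is_n\theta)^{-1/s_n^2}\to e^{-\theta^2/2}.
\]
So $V_n$ also converges in distribution to $N(0,1)$, and $q_{s_n}(a)\to\Phi^{-1}(a)$ for every $a\in(0,1)$.

(a) By Slutsky's theorem, $\P(T_n<G_n^{-1}(a))=\P(U_n<q_{s_n}(a))\to a$. The same limit holds with $\le$ in place of $<$, and that event is $\{G_n(T_n)\le a\}$.

(b) Both $U_n$ and $V_n$ have second moment one, so both converge to $N(0,1)$ in $W_2$. With $\delta_n=W_2(T_n,\F)$, this gives $\delta_n/\sigma_n\le W_2(U_n,V_n)\to0$. Since $T_n$ is discrete, $W_2(T_n,\tilde Y_n)>0$, and so $\delta_n>0$ by \eqref{eq:near}. Dividing \eqref{eq:near} by $\delta_n$ and letting $n\to\infty$ proves the claim.
\end{proof}

\section{Limitation of moment matching for highly dispersed statistics}\label{app:limit}

We construct non-negative discrete variables $X_k$ whose moment-matched gamma variables $\tilde Y_k$ satisfy
\[
W_2(X_k,\F)\to0\quad\text{and}\quad W_2(X_k,\tilde Y_k)\to\sqrt2
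\qquad\text{as }k\downarrow0.
\]
For $0<k<1$, let $Y_k\sim\mathrm{Gamma}(k,k^{-1/2})$ and $X_k=k\lfloor Y_k/k\rfloor+k^{1/4}$. Then $|X_k-Y_k|\le k^{1/4}$, which proves the first limit. Moreover, $\E X_k/k^{1/4}\to1$ and $\Var X_k\to1$, so the shape of $\tilde Y_k$ is asymptotic to $k^{1/2}$.

A gamma variable with shape $\alpha$ and standard deviation $\tau$ has $p$th moment $\tau^p\alpha^{-p/2}\Gamma(\alpha+p)/\Gamma(\alpha)$. This is $O(\alpha^{1-p/2})$ as $\alpha\to0$ with $\tau$ bounded. H\"older's inequality gives
\[
0\le\int Q_{Y_k}Q_{\tilde Y_k}\le\|Q_{Y_k}\|_{4/3}\,\|Q_{\tilde Y_k}\|_4=O(k^{1/4}k^{-1/8})\to0 .
\]
Both $\E Y_k^2$ and $\E\tilde Y_k^2$ tend to one. Therefore $W_2(Y_k,\tilde Y_k)\to\sqrt2$, and the second limit follows from the triangle inequality.

\begin{thebibliography}{99}

\bibitem{AM} Amari, S. and T. Matsuda (2020). Wasserstein statistics in one-dimensional location-scale model. arXiv:2007.11401.

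\bibitem{B} Billingsley, P. (1986). \emph{Probability and Measure} (2nd ed.). Wiley.

\bibitem{CW} Contador, G. and Z. Wu (2023). A minimum Wasserstein distance approach to Fisher's combination of independent discrete p-values. arXiv:2309.07692.

\bibitem{CW2} Contador, G. and Z. Wu (2025). Optimal adjustment and combination of independent discrete $p$-values. arXiv:2508.02647.

\bibitem{dB} del Barrio, E., J. A. Cuesta-Albertos, C. Matr\'an, and J. M. Rodr\'iguez-Rodr\'iguez (1999). Tests of goodness of fit based on the $L_2$-Wasserstein distance. \emph{Annals of Statistics} 27, 1230--1239.

\bibitem{DZ} Diaconis, P. and S. Zabell (1991). Closed form summation for classical distributions: variations on a theme of de Moivre. \emph{Statistical Science} 6, 284--302.

\bibitem{G} Gelbrich, M. (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Mathematische Nachrichten} 147, 185--203.

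\bibitem{L} Lancaster, H. O. (1949). The combination of probabilities arising from data in discrete distributions. \emph{Biometrika} 36, 370--382.

\bibitem{V} Villani, C. (2003). \emph{Topics in Optimal Transportation}. American Mathematical Society.

\bibitem{WW} Wang, B. and P. Wei (2026). Relative Wasserstein angle and the problem of the $W_2$-nearest Gaussian distribution. arXiv:2601.22355.

\bibitem{XB} Xu, C. and A. Berger (2019). Best finite constrained approximations of one-dimensional probabilities. \emph{Journal of Approximation Theory} 244, 1--36. arXiv:1704.07871.

\end{thebibliography}

\end{document}
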